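# A Structural Condition for the Existence of Potential Functions for Heterogeneous Routing Games with Finitely Many Types and Positive Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which heterogeneous routing games on a given network admit a potential function. We allow any finite number of types and continuously differentiable edge costs, and we assume that every type has a positive demand in every commodity. The answer involves the asymmetry of the cross-derivatives of the costs, summed over each *series class*, that is, each maximal group of edges whose flows vary together. On an acyclic network in which all paths are admissible, a potential exists if and only if these sums are constant and the constants solve an explicit linear system. Nonzero constants occur with three commodities, but not when all commodities share a source or a destination. For polynomial costs given by full coefficient lists, this condition can be checked in polynomial time. For arbitrary sets of admissible paths, the constants are replaced by polynomials of degree at most $2\log_3(2m+1)-4$, where $m$ is the number of series classes. This bound is attained for infinitely many $m$. We also correct the necessity part of the two-type theorem of Farokhi, Krichene, Bayen, and Johansson.

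## 1 Introduction

### 1.1 Motivation

When all drivers have the same edge costs, a Nash equilibrium of a routing game can be found by minimizing a potential function [1]. With several types of vehicles, a potential may fail to exist, because the effect of a truck on a car need not equal the effect of a car on a truck. Equality of these effects on every edge guarantees a potential [2]. However, drivers compare entire routes, so asymmetries on different edges might cancel. This article identifies all such cancellations for games in which every type takes part in every commodity.

### 1.2 Related Work

The edgewise symmetry condition is due to Dafermos [2]. Engelson and Lindberg [3] observed that it depends on the unit in which each type measures cost. Farokhi, Krichene, Bayen, and Johansson [4, Theorem 4.4] stated that a game with two types has a $\mathcal C^2$ potential if and only if the edge asymmetries sum to zero over the intersection of any two paths. They left more types as an open problem. Cianfanelli, Como, and Toso [5, Remark 3] record the corresponding sufficient condition for several populations whose costs depend on total flow.

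For general population games, Sandholm [6] characterized potentials by symmetry of the payoff derivative along feasible directions, in the spirit of Monderer and Shapley [7]. Dupont, Petit, and Séguret [8, Theorem 3.1 and Proposition 3.1] recently gave path-invariance and symmetry tests for a continuum of types. In a routing game, these tests are functional equations that couple the edges over the whole flow polytope. They do not say which edge costs solve those equations. Harks, Klimm, and Möhring [9] characterize the costs that guarantee potentials in atomic weighted congestion games, but they quantify over all games. Here, both the network and the demands are fixed.

We use three ideas from other fields. Linear relations among ridge functions force these functions to be polynomials [10]. The rank-one quadratic forms of a simple unimodular system are linearly independent [11], [12, Section 4]. Finally, the support estimate in Lemma 4.1 is a real version of the minimum-distance bound for generalized Reed–Muller codes [13]. We prove the versions that we need.

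### 1.3 Contributions of the Article

We first specialize the test of [6] to routing games with any finite number of types and any demands. An example with two roads shows that the condition of [4], although sufficient, is not necessary.

Our main contribution is to solve the resulting functional equation when the costs are $\mathcal C^1$ and all demands are positive. The following conditions are necessary and sufficient for a potential. They concern the asymmetries summed over each of the $m$ series classes.

| Network | Condition | Result |
|---|---|---|
| Arbitrary admissible paths | Polynomials of degree at most $2\log_3(2m+1)-4$ whose coefficients solve explicit linear systems | Theorem 4.3 |
| Acyclic, all paths admissible | Constants that solve an explicit linear system | Theorem 5.3 |
| Acyclic, all paths admissible, common source or destination | Zero | Theorem 6.2 |
| Two-way roads, all paths admissible, every vertex pair a commodity | Zero, and each class is a single edge | Theorem 6.2 |

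Examples show that the first two rows are sharp. The central result is Theorem 5.3. It rests on a combinatorial fact that, to our knowledge, is new: in an acyclic multicommodity network with all paths admissible, the *cubes* of the flow variations of distinct series classes are linearly independent, although their squares need not be. Remark 5.1 shows that positivity of the demands cannot be dropped from Theorems 4.3 and 5.3.

### 1.4 Article Organization

Section 2 describes the game, and Section 3 derives the functional equation. Sections 4–6 solve it for the networks listed above. Section 7 concerns computation, and Section 8 concludes.

## 2 A Heterogeneous Routing Game

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The network $\mathcal G=(\mathcal V,\mathcal E)$ is a finite directed graph. Parallel edges are allowed, since they can be removed by subdivision with zero-cost edges. Paths are simple and, unless stated otherwise, directed. A path is identified with its edge set and with its incidence vector in $\mathbb R^{\mathcal E}$. The part of a path $p$ between vertices $a$ and $b$ is $p[a,b]$. The coordinates of $x\in\mathbb R^{\mathcal E}$ are $x(e)$. A *circulation* is a vector, possibly with negative entries, that conserves flow at every vertex.

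### 2.2 Problem Formulation

We use the model of [4], with types $i\in[N]$ and commodities $k\in[K]$. Commodity $k$ has a source $s_k$, a destination $t_k\ne s_k$, a nonempty set $\mathcal P_k$ of admissible $s_k$–$t_k$ paths, and demands $F_k^i\ge0$. Paths of different commodities are regarded as distinct.

A feasible flow $f^i$ of type $i$ satisfies $f_p^i\ge0$ and $\sum_{p\in\mathcal P_k}f_p^i=F_k^i$ for all $k$. It induces edge flows $\phi_e^i=\sum_{p\ni e}f_p^i$. Let $\Phi_i$ be the polytope of these edge flows, and let $\Phi=\prod_i\Phi_i$. On edge $e$, type $i$ pays $\ell_e^i(\phi_e)$, where $\phi_e=(\phi_e^1,\dots,\phi_e^N)$. A flow is a Nash equilibrium if, in each commodity, each type uses only its cheapest admissible paths.

**Assumption 2.1.** Each $\ell_e^i:\mathbb R_{\ge0}^N\to\mathbb R$ belongs to $\mathcal C^1$.

This assumption holds throughout. We need neither monotonicity nor nonnegativity of the costs. The next assumption is in force from Subsection 3.2 onward.

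**Assumption 2.2.** $F_k^i>0$ for all $i\in[N]$ and $k\in[K]$.

**Definition 2.1 (Potential Function [4, 7]).** Set
$$U_i(f)=\sum_{e\in\mathcal E}\int_0^{\phi_e^i}\ell_e^i(u,\phi_e^{-i})\,\mathrm du .$$
A function $V$ on the feasible flows is a potential if
$$V(f^i,f^{-i})-V(g^i,f^{-i})=U_i(f^i,f^{-i})-U_i(g^i,f^{-i})\tag{1}$$
for all $i$ and all feasible $f^i,g^i,f^{-i}$.

When flow of one type moves between two paths, the derivative of $V$ is the difference between their costs. Thus every minimizer of $V$ is a Nash equilibrium.

The *asymmetry* of edge $e$ is
$$D_e^{ij}=\frac{\partial\ell_e^i}{\partial\phi_e^j}-\frac{\partial\ell_e^j}{\partial\phi_e^i}.$$
The condition of [2] is $D_e^{ij}=0$. The condition of [4], for $N=2$, is
$$\sum_{e\in p\cap q}D_e^{12}(\phi_e)=0\quad\text{for all admissible paths }p,q.\tag{2}$$

### 2.3 Example: Two Parallel Roads

Let one unit of cars ($\mathrm c$) and one unit of trucks ($\mathrm t$) choose between two parallel roads, with
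$$\ell_1^{\mathrm c}=\phi_1^{\mathrm c}+\phi_1^{\mathrm t},\qquad \ell_1^{\mathrm t}=\phi_1^{\mathrm t},\qquad \ell_2^{\mathrm c}=\phi_2^{\mathrm c},\qquad \ell_2^{\mathrm t}=\phi_2^{\mathrm c}+\phi_2^{\mathrm t}.$$
These costs satisfy all the assumptions of [4]. Parametrize the feasible flows by $a=\phi_1^{\mathrm c}$ and $b=\phi_1^{\mathrm t}$. Then $\partial U_{\mathrm c}/\partial a=2a+b-1$ and $\partial U_{\mathrm t}/\partial b=a+2b-2$. Hence
$$V=a^2+ab+b^2-a-2b$$
is a smooth convex potential. However, $D_1^{\mathrm{ct}}=1$, so (2) fails when $p$ and $q$ are both the first road.

The necessity part of [4, Theorem 4.4] is therefore false as stated. The proof of [4, Lemma 4.2] applies (1) after changing a single path flow, which violates the demand constraint.

## 3 Existence of a Potential Function

### 3.1 Symmetry along Feasible Directions

The affine hull of $\Phi_i$ is a translate of
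$$\mathcal T_i=\operatorname{span}\{p-q: p,q\in\mathcal P_k,\ k\in[K],\ F_k^i>0\}.$$
Let $\bar\phi$ be the edge flow obtained by dividing each demand equally among its admissible paths. It lies in the relative interior of $\Phi$. The next lemma is the test of [6] in our setting.

**Lemma 3.1.** *For arbitrary nonnegative demands, a potential exists if and only if*
$$\sum_{e\in\mathcal E}D_e^{ij}(\phi_e)\,x(e)y(e)=0\tag{3}$$
*for all $i<j$, $\phi\in\Phi$, $x\in\mathcal T_i$, and $y\in\mathcal T_j$. In that case, a potential is*
$$V=\sum_{e\in\mathcal E}\sum_{i=1}^N(\phi_e^i-\bar\phi_e^i)\int_0^1\ell_e^i\big(\bar\phi_e+t(\phi_e-\bar\phi_e)\big)\,\mathrm dt.\tag{4}$$

**Proof.** See Appendix A. $\square$

Condition (2) is (3) with paths in place of path differences. By bilinearity, it implies (3).

### 3.2 Series Classes

Under Assumption 2.2, all the spaces $\mathcal T_i$ equal one space $\mathcal T$.

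**Definition 3.2 (Series Class).** An edge $e$ is *fixed* if $x(e)=0$ for all $x\in\mathcal T$. Two edges $e,g$ that are not fixed belong to the same *series class* if there is a sign $\sigma$ such that $x(e)=\sigma x(g)$ for all $x\in\mathcal T$. We denote the set of classes by $\mathcal S$ and put $m=|\mathcal S|$.

The name comes from matroid theory. Negative signs are allowed, so the two roads of Subsection 2.3 form one class.

Choose a representative $e_S$ of each class $S$, and write $x(S)=x(e_S)$. For $e\in S$, let $\sigma_e$ be the sign with $x(e)=\sigma_ex(S)$ on $\mathcal T$. Every $\phi\in\Phi$ has the form $\bar\phi+\xi$ with $\xi=(\xi^1,\dots,\xi^N)\in\mathcal T^N$. The vector $\xi(S)=(\xi^1(S),\dots,\xi^N(S))$ ranges over a box $\mathcal B_S\subset\mathbb R^N$ with the origin in its interior. Define the *class asymmetry* by
$$A_S^{ij}(u)=\sum_{e\in S}D_e^{ij}(\bar\phi_e+\sigma_eu),\qquad u\in\mathcal B_S.$$
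Then (3) becomes
$$\sum_{S\in\mathcal S}A_S^{ij}(\xi(S))\,x(S)y(S)=0\qquad\text{for all }\xi\in\Phi-\bar\phi\text{ and }x,y\in\mathcal T.\tag{5}$$

For $r\ge2$, define
$$\mathcal R_r=\Big\{\lambda\in\mathbb R^{\mathcal S}:\ \sum_S\lambda_S\,x(S)^r=0\text{ for all }x\in\mathcal T\Big\}.$$
These spaces depend only on the admissible paths. By polarization, $\lambda\in\mathcal R_r$ if and only if
$$\sum_S\lambda_S\,x_1(S)\cdots x_r(S)=0\tag{6}$$
for all $x_1,\dots,x_r\in\mathcal T$. It suffices to take these vectors from a spanning set, so $\mathcal R_r$ is given by a finite linear system.

If $\lambda\in\mathcal R_{r+1}$, then $(\lambda_Sx(S))_S\in\mathcal R_r$ for every $x\in\mathcal T$. Since no representative is fixed,
$$\mathcal R_r=\{0\}\ \Longrightarrow\ \mathcal R_{r+1}=\{0\}.\tag{7}$$

## 4 Networks with Arbitrary Admissible Paths

### 4.1 A Necessary and Sufficient Condition

We first show that $\mathcal R_r$ vanishes once $r$ is large compared with $\log m$.

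**Lemma 4.1.** *If $\mathcal R_r\ne\{0\}$, then $2m+1\ge3^{(r+2)/2}$.*

**Proof.** Say that $\nu:\{-1,0,1\}^n\to\mathbb R$ annihilates a polynomial $P$ if $\sum_w\nu(w)P(w)=0$. We claim that a nonzero $\nu$ that annihilates all polynomials of degree less than $d$ has at least $3^{d/2}$ points in its support.

This is clear for $d\le0$, which is the only possibility when $n=0$. For $n\ge1$, suppose that the last coordinate takes $t\in\{1,2,3\}$ values on the support. A polynomial of degree $t-1$ in that coordinate isolates any one of the $t$ nonzero slices. Each such slice therefore annihilates all polynomials of degree less than $d-t+1$ in the other coordinates. By induction on $n$, the support has at least $t\,3^{(d-t+1)/2}\ge3^{d/2}$ points.

Now let $0\ne\lambda\in\mathcal R_r$, and let $z_1,\dots,z_n$ be path differences that span $\mathcal T$. Put $w_S=(z_1(S),\dots,z_n(S))$. The $2m$ points $\pm w_S$ of $\{-1,0,1\}^n$ are distinct and nonzero. Set $\nu(w_S)=\lambda_S$ and $\nu(-w_S)=(-1)^r\lambda_S$. Let $\nu$ vanish at all other nonzero points, and choose $\nu(0)$ so that $\nu$ annihilates constants.

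Consider a nonconstant monomial of degree at most $r+1$. If its degree and $r$ have different parities, the contributions of $w_S$ and $-w_S$ cancel. Otherwise, since $w^3=w$ on $\{-1,0,1\}$, it agrees on the grid with a monomial of degree $r$, and (6) shows that it is annihilated. The claim with $d=r+2$ gives the result. $\square$

**Lemma 4.2.** *If (5) holds, then every $A_S^{ij}$ is a polynomial on $\mathcal B_S$.*

**Proof.** By Lemma 4.1, choose $r\ge1$ with $\mathcal R_{r+2}=\{0\}$. Let $\Omega$ be the interior of $\Phi-\bar\phi$ in $\mathcal T^N$. Fix types $i_1,\dots,i_r$ and a smooth function $\psi$ with compact support in $\Omega$. For $z_1,\dots,z_r\in\mathcal T$, let $\partial_l$ denote differentiation with respect to $\xi^{i_l}$ in the direction $z_l$. Define
$$I_S(z_1,\dots,z_r)=\int_\Omega A_S^{ij}(\xi(S))\,\partial_1\cdots\partial_r\psi(\xi)\,\mathrm d\xi .$$
This expression is multilinear. It vanishes if $z_l(S)=0$ for some $l$, because the first factor is then constant in the direction of $\partial_l$. Hence $I_S=\lambda_Sz_1(S)\cdots z_r(S)$ for a scalar $\lambda_S$.

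Multiplying (5) by $\partial_1\cdots\partial_r\psi$ and integrating gives $\lambda\in\mathcal R_{r+2}$, so $\lambda=0$. Thus all distributional derivatives of order $r$ of the continuous function $\xi\mapsto A_S^{ij}(\xi(S))$ vanish on the convex set $\Omega$. This function is therefore a polynomial in $\xi$. It is constant in the directions that preserve $\xi(S)$, so it is a polynomial in $\xi(S)$. Continuity extends the conclusion to all of $\mathcal B_S$. $\square$

The two lemmas yield all solutions of (5).

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, a potential exists if and only if, for all $i<j$, the class asymmetries are polynomials*
$$A_S^{ij}(u)=\sum_\alpha c_{S,\alpha}^{ij}u^\alpha,\qquad u\in\mathcal B_S,$$
*such that $(c_{S,\alpha}^{ij})_{S\in\mathcal S}\in\mathcal R_{|\alpha|+2}$ for every multi-index $\alpha$. In that case, every nonzero $A_S^{ij}$ has degree at most $2\log_3(2m+1)-4$.*

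**Proof.** By Lemmas 3.1 and 4.2, we only need to decide which polynomials satisfy (5). For polynomials, (5) holds on $\Phi-\bar\phi$ if and only if it holds on $\mathcal T^N$. Its part of multidegree $\alpha$ in $(\xi^1,\dots,\xi^N)$ is
$$\sum_Sc_{S,\alpha}^{ij}\,\xi^1(S)^{\alpha_1}\cdots\xi^N(S)^{\alpha_N}x(S)y(S).$$
If this vanishes identically, taking all the vectors equal shows that the coefficients lie in $\mathcal R_{|\alpha|+2}$. The converse follows from (6). Lemma 4.1 gives the degree bound. $\square$

### 4.2 Example: The Degree Bound Is Attained

Fix $n\ge2$. Let $\mathcal Z$ contain one vector from each pair $\pm z$ of nonzero vectors in $\{-1,0,1\}^n$. Take vertex-disjoint edges $e_z$, $z\in\mathcal Z$, in a fixed order.

Commodity $k\in[n]$ has its own source and destination and two admissible paths. The path $p_k$ visits, in order, the edges with $z_k=1$, and $q_k$ visits those with $z_k=-1$. Every connection uses a new edge. For $x=\sum_k\tau_k(p_k-q_k)$, we have $x(e_z)=z\cdot\tau$, while each connecting edge carries some $\pm\tau_k$. Hence the edges $e_z$ represent the series classes, and $2m+1=3^n$.

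Let $\lambda_z=(-2)^{\#\{k:z_k=0\}}$. Summation against $\lambda$ over the full grid takes a second difference in each variable, so it annihilates all polynomials of degree less than $2n$. The polynomial $z\mapsto(z\cdot\tau)^{2n-2}$ is even and vanishes at the origin. It follows that $(\lambda_z)_{z\in\mathcal Z}\in\mathcal R_{2n-2}$.

Take two types with unit demands, set
$$\ell_{e_z}^{\mathrm c}=\lambda_z\,\phi_{e_z}^{\mathrm t}\big(\phi_{e_z}^{\mathrm c}-\bar\phi_{e_z}^{\mathrm c}\big)^{2n-4},$$
and let all other costs vanish. By Theorem 4.3, a potential exists. Every class asymmetry has degree exactly $2n-4=2\log_3(2m+1)-4$.

Adding $C(1+\phi_e^{\mathrm c}+\phi_e^{\mathrm t})$ to all costs leaves the asymmetries unchanged. For large $C$, it makes the costs positive and increasing on the feasible range.

## 5 Acyclic Networks

### 5.1 A Necessary and Sufficient Condition

The preceding example forbids many paths of its graph. We now assume that $\mathcal G$ is acyclic and that $\mathcal P_k$ contains all $s_k$–$t_k$ paths. We show that the degree then drops to zero, regardless of the size of the network and the number of commodities.

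Number the vertices in topological order. A *lens* is a pair $(p,q)$ of paths from $u$ to $v\ne u$, where $u$ and $v$ lie on a common admissible path. Its *vector* is $p-q$. Its *width* is the difference between the numbers of $v$ and $u$. In an acyclic graph, concatenations of paths are paths. We can therefore extend $p$ and $q$ in the same way to admissible paths, so $p-q\in\mathcal T$.

A lens is *clean* if no path of $\mathcal G$ contains both an edge of $p$ and an edge of $q$. In particular, the two paths of a clean lens are edge-disjoint.

**Lemma 5.1.** *The vector of a lens that is not clean is a sum of vectors of clean lenses of strictly smaller width. Consequently, the vectors of clean lenses span $\mathcal T$.*

**Proof.** If $p$ and $q$ share an edge $(a,b)$, then
$$p-q=(p[u,a]-q[u,a])+(p[b,v]-q[b,v]).$$
Otherwise, after exchanging $p$ and $q$ if necessary, there is a possibly empty path $\rho$ from the head $b$ of an edge of $p$ to the tail $a$ of an edge of $q$. Then
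$$p-q=(p[u,b]+\rho-q[u,a])+(p[b,v]-\rho-q[a,v]).$$
In both cases $a\ne v$ and $b\ne u$. Each summand is thus zero or the vector of a lens of smaller width. Induction on the width finishes the proof. $\square$

The next lemma is the core of the article. We show that a minimal counterexample would contain four lenses that overlap in every possible way, and would still do so after rerouting. We then reroute them so that this is impossible.

**Lemma 5.2.** *If $\mathcal G$ is acyclic and all paths are admissible, then $\mathcal R_3=\{0\}$.*

**Proof.** Suppose that $0\ne\lambda\in\mathcal R_3$. Put $d_{e_S}=\lambda_S$, put $d_e=0$ on all other edges, and write
$$\langle x_1,\dots,x_r\rangle=\sum_ed_e\,x_1(e)\cdots x_r(e).$$
Thus $\langle x,y,z\rangle=0$ for all $x,y,z\in\mathcal T$.

*Step 1: Bundles.* A *bundle at an edge $e^*$* is a list of clean lenses $(p_l,q_l)$, $l\in[n]$, with $e^*\in p_l$ for all $l$. Write $x_l=p_l-q_l$. For any $l,l'$, the path $p_l$ contains an edge of $p_{l'}$, so by cleanness it contains no edge of $q_{l'}$. The edges of the bundle therefore split into two disjoint sets, the *$p$-side* $\bigcup_lp_l$ and the *$q$-side* $\bigcup_lq_l$.

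Let $\epsilon_e=1$ on the $p$-side and $\epsilon_e=-1$ on the $q$-side. The *pattern* of an edge is $\pi(e)=\{l:e\in p_l\cup q_l\}$. For nonempty $I\subseteq[n]$, set
$$\mu(I)=\sum_{e:\,\pi(e)\supseteq I}\epsilon_ed_e .$$
If $l_1,\dots,l_r$ lists all elements of $I$, with repetitions allowed and $r$ odd, then
$$\mu(I)=\langle x_{l_1},\dots,x_{l_r}\rangle.\tag{8}$$
In particular, $\mu(I)=0$ whenever $|I|\le3$.

Call a bundle *bad* if $\mu([n])\ne0$. Bad bundles exist. Indeed, Lemma 4.1 gives an odd $r$ with $\lambda\notin\mathcal R_r$. By Lemma 5.1, there are clean lenses with $\langle x_1,\dots,x_r\rangle\ne0$. They share an edge. Exchanging the two paths within some of them makes them a bundle and changes this number only by a sign.

Call a bad bundle *critical* if it minimizes first $n$ and then the total width, among all bad bundles at all edges. A critical bundle has $n\ge4$.

*Step 2: All patterns occur.* In a critical bundle, minimality of $n$ gives $\mu(I)=0$ for every nonempty $I\subsetneq[n]$. For nonempty $J\subseteq[n]$, inclusion–exclusion yields
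$$\sum_{e:\,\pi(e)=J}\epsilon_ed_e=\sum_{I\supseteq J}(-1)^{|I\setminus J|}\mu(I)=(-1)^{n-|J|}\mu([n])\ne0 .$$
Hence every nonempty subset of $[n]$ is the pattern of some edge.

*Step 3: Rerouting preserves criticality.* Take a critical bundle at $e^*$. Choose a subpath of $p_l$ that avoids $e^*$, or a proper subpath of $q_l$. Replace it by any path with the same endpoints. We claim that the result is again a critical bundle at $e^*$.

List $[n]\setminus\{l\}$ as $l_1,\dots,l_r$, with repetitions allowed and $r$ even. Define the linear functional $L(x)=\langle x,x_{l_1},\dots,x_{l_r}\rangle$. By (8), $L(x_l)\ne0$.

If $x$ is the vector of a clean lens narrower than $(p_l,q_l)$, then $L(x)=0$. Otherwise this lens and the other $n-1$ lenses would share an edge. After exchanges as in Step 1, they would form a bad bundle of size $n$ and smaller total width. By Lemma 5.1, $L$ therefore vanishes on the vectors of all narrower lenses.

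Let $x_l'$ be the vector after the replacement. The difference $x_l'-x_l$ is zero or the vector of a narrower lens, so $L(x_l')=L(x_l)\ne0$. By Lemma 5.1 again, the new lens must be clean. The new list is thus a bad bundle at $e^*$ with the same size and total width, which proves the claim.

*Step 4: Counting patterns.* Give the edges distinct powers of two as lengths, so that shortest paths are unique. Say that a collection of paths through an edge $g$ is *straight at $g$* if, in each of them, the parts before and after $g$ are shortest paths.

In such a collection, two paths that meet before $g$ coincide from there to $g$. For each edge before $g$, consider the set of paths that contain it. Any two of these sets are nested or disjoint, that is, they form a *laminar family*. By the same argument, the edges after $g$ give a second laminar family.

We use two elementary facts.

- A laminar family on a set of three elements contains at most one pair.
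- A laminar family on a set of four elements contains at most one triple. If it contains a triple, then it contains at most one pair.

From now on, we intersect all patterns with $[4]$ and abbreviate $\{1,2,3\}$ by $123$, and so on. By Step 2, all four triples and all six pairs occur in every critical bundle.

*Step 5: Three edges on the $q$-side.* Among the critical bundles at $e^*$, choose one of minimum total length. By Step 3, the paths $p_1,\dots,p_4$ are straight at $e^*$. Likewise, any paths $q_l$ that share an edge are straight at that edge.

At most two triples occur on the $p$-side, so at least two occur on the $q$-side. After relabeling, the $q$-side has an edge $g_3$ with pattern $123$ and an edge $g_4$ with pattern $124$.

We claim that $q_3$ and $q_4$ share an edge. If not, the patterns $134$, $234$, and $34$ all occur on the $p$-side. Each of its two laminar families then contains a triple. So the $p$-side has at most two pairs, one of which is $34$. At least three of $13,14,23,24$ must therefore occur on the $q$-side. By the symmetry between $3$ and $4$, we may assume that both $13$ and $23$ do.

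Now consider only $q_1,q_2,q_3$. They are straight at $g_3$, so they exhibit at most two pairs. However, they exhibit $13$, $23$, and, at $g_4$, also $12$. This contradiction proves the claim.

*Step 6: The contradiction.* Let $g\in q_3\cap q_4$. The edges $g,g_3,g_4$ are distinct, and any two of them lie on a common path. Hence a single path of $\mathcal G$ visits all three, say in the order $g',g'',g'''$.

Each of $q_1,\dots,q_4$ contains at least two of these edges. If $q_l$ misses $g''$, reroute its part between $g'$ and $g'''$ through $g''$. All four paths now contain $g''$. Reroute them once more to make them straight at $g''$. By Step 3 the bundle is still critical, and $p_1,\dots,p_4$ are still straight at $e^*$.

All pairs and triples now belong to four laminar families, two on each side. Since all four triples occur, each family contains a triple, and hence at most one pair. At most four pairs occur, whereas Step 2 requires six. $\square$

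We can now state the main result.

**Theorem 5.3.** *Let Assumptions 2.1 and 2.2 hold, let $\mathcal G$ be acyclic, and let all paths be admissible. For any finite numbers of types and commodities, a potential exists if and only if the following hold for all $i<j$:*

1. *For every series class $S$, the sum $\sum_{e\in S}D_e^{ij}(\phi_e)$ has the same value $c_S^{ij}$ at all feasible flows.*
2. *These values satisfy $\sum_Sc_S^{ij}x(S)y(S)=0$ for all $x,y$ in a basis of $\mathcal T$.*

**Proof.** By Lemma 5.2 and (7), $\mathcal R_r=\{0\}$ for all $r\ge3$. The condition of Theorem 4.3 thus says that all coefficients with $\alpha\ne0$ vanish and that the constant terms form a vector in $\mathcal R_2$. These are the two stated conditions. $\square$

The theorem gives a normal form for the costs. Define the *class cost* $L_S:\mathcal B_S\to\mathbb R^N$ by
$$L_S^i(u)=\sum_{e\in S}\sigma_e\,\ell_e^i(\bar\phi_e+\sigma_eu).$$

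**Corollary 5.4.** *Under the hypotheses of Theorem 5.3, a potential exists if and only if*
$$L_S(u)=\nabla W_S(u)+\tfrac12C_Su\qquad\text{for all }S\in\mathcal S,\ u\in\mathcal B_S,$$
*where $W_S\in\mathcal C^2$ and the $C_S$ are skew-symmetric matrices with $(C_S^{ij})_S\in\mathcal R_2$ for all $i,j$. In that case, $\sum_SW_S(\xi(S))$ is a potential.*

**Proof.** We have $\partial_jL_S^i-\partial_iL_S^j=A_S^{ij}$. So the class asymmetries equal the constants $C_S^{ij}$ exactly when $L_S(u)-\frac12C_Su$ has a symmetric Jacobian. On a box, this means that it is a gradient. Theorem 5.3 now gives the equivalence.

The derivative of $U_i$ with respect to $\xi^i$ in the direction $x\in\mathcal T$ is
$$\sum_SL_S^i(\xi(S))x(S)=\sum_S\partial_iW_S(\xi(S))x(S)+\frac12\sum_j\sum_SC_S^{ij}\xi^j(S)x(S).$$
The last term vanishes by (6), so $\sum_SW_S(\xi(S))$ satisfies (1). $\square$

**Remark 5.1.** Assumption 2.2 cannot be dropped. Take edges $e_l=(v_{l-1},v_l)$ for $l=1,2,3$. Add the edges $s_1v_0$, $s_1v_2$, $v_1t_1$, $v_3t_1$, $s_2v_0$, $v_3t_2$, and $s_2t_2$. Let cars use only commodity 1 and trucks only commodity 2.

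Then $x(e_1)-x(e_2)+x(e_3)=0$ on $\mathcal T_{\mathrm c}$, and the three edges carry equal truck flows. For any $h\in\mathcal C^1$, set $\ell_{e_l}^{\mathrm c}=(-1)^lh(\phi_{e_l}^{\mathrm t})$ and let all other costs vanish. Condition (3) holds, so a potential exists. Yet each $e_l$ is a series class by itself with respect to $\mathcal T_{\mathrm c}+\mathcal T_{\mathrm t}$, and its asymmetry $\pm h'$ is an arbitrary continuous function.

### 5.2 Example: Nonzero Constants with Three Commodities

Let $\mathcal G$ be the union of the following paths, written as vertex sequences:
$$\begin{aligned}
p_1&=s_1a_0a_1a_2t_1, & q_1&=s_1b_0b_1t_1,\\
p_2&=s_2a_0a_1a_2a_3t_2, & q_2&=s_2t_2,\\
p_3&=s_3a_1a_2a_3t_3, & q_3&=s_3b_0b_1t_3.
\end{aligned}$$
This graph is acyclic and has no other $s_k$–$t_k$ paths. For $x=\sum_k\tau_k(p_k-q_k)$, the edges $a_0a_1$, $a_1a_2$, $a_2a_3$, and $b_0b_1$ carry
$$\tau_1+\tau_2,\qquad\tau_1+\tau_2+\tau_3,\qquad\tau_2+\tau_3,\qquad-(\tau_1+\tau_3).$$
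Every other edge carries some $\pm\tau_k$, so there are seven classes. Their squares satisfy
$$(\tau_1+\tau_2+\tau_3)^2+\tau_1^2+\tau_2^2+\tau_3^2=(\tau_1+\tau_2)^2+(\tau_2+\tau_3)^2+(\tau_1+\tau_3)^2 .$$
Put $d_e=1$ on $a_1a_2$ and on the first edge of each $p_k$. Put $d_e=-1$ on $a_0a_1$, $a_2a_3$, and $b_0b_1$, and $d_e=0$ elsewhere. With any positive demands, the costs
$$\ell_e^{\mathrm c}=3\phi_e^{\mathrm c}+(1+d_e)\phi_e^{\mathrm t},\qquad\ell_e^{\mathrm t}=\phi_e^{\mathrm c}+3\phi_e^{\mathrm t}$$
have $D_e^{\mathrm{ct}}=d_e$ and satisfy both conditions of Theorem 5.3. A potential exists although *every* class asymmetry is nonzero.

## 6 Networks That Force Symmetry

We consider two kinds of networks, each with all paths admissible.

- **(a)** $\mathcal G$ is acyclic, and all commodities have the same source or all have the same destination.
- **(b)** $\mathcal G$ arises from a connected simple undirected road graph by replacing each road with two opposite edges, and every ordered pair of distinct vertices is a commodity.

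In case (a), $\mathcal T$ turns out to be a full circulation space. The conclusion below is then an instance of the result on unimodular systems in [11, 12].

**Lemma 6.1.** *In both cases, $\mathcal R_2=\{0\}$. In case (b), the series classes are the single edges whose roads are not bridges.*

**Proof.** It suffices to find, for each edge $e$ that is not fixed, vectors $x,y\in\mathcal T$ whose coordinatewise product is nonzero at $e$ and vanishes outside the class $S$ of $e$. Then (6) forces $\lambda_S=0$ for all $\lambda\in\mathcal R_2$.

(a) Reversing all edges if necessary, assume a common source. Let $\mathcal H$ be the union of the admissible paths. Every vector in $\mathcal T$ is a circulation on $\mathcal H$. Conversely, let $x$ be a circulation on $\mathcal H$. For small $\varepsilon>0$, the vector $\bar\phi^1+\varepsilon x$ is nonnegative and has the same net supplies as $\bar\phi^1$. By acyclicity, it decomposes into paths from the source to the destinations, so it belongs to $\Phi_1$. Hence $x\in\mathcal T$.

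Now ignore directions, and let $e=\{a,b\}$ be an edge that is not fixed. It lies on a cycle of $\mathcal H$. Let $\mathcal Q$ be the set of edges that separate $a$ from $b$ in $\mathcal H-e$. Each $g\in\mathcal Q$ forms a two-edge cut with $e$, so $g\in S$.

After doubling the edges of $\mathcal Q$, Menger's theorem gives two edge-disjoint $a$–$b$ paths. Hence $\mathcal H-e$ has two $a$–$b$ paths that share only edges of $\mathcal Q$. Closing them with $e$ gives two cycles. Their signed incidence vectors are the required $x$ and $y$.

(b) All paths of a commodity use the same bridges in the same directions, so the edges on bridges are fixed. Let $\{b,c\}$ be any other road. Take a cycle through it and a third vertex $a$ on that cycle. Along the cycle, let $p$ be the $a$–$b$ path that avoids $c$, and let $q$ be the $a$–$c$ path that avoids $b$.

Both $y=(p+bc)-q$ and $y'=p-(q+cb)$ belong to $\mathcal T$. So does $x=y-y'=bc+cb$. The product of $x$ and $y$ is nonzero exactly at $bc$. Such a product is constant on each series class, so $bc$ is a class by itself. $\square$

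**Theorem 6.2.** *Let Assumptions 2.1 and 2.2 hold. In case (a), a potential exists if and only if*
$$\sum_{e\in S}D_e^{ij}(\phi_e)=0\qquad\text{for all }S\in\mathcal S,\ i<j,\ \phi\in\Phi.$$
*In case (b), a potential exists if and only if $D_e^{ij}(\phi_e)=0$ for all $i<j$, all $\phi\in\Phi$, and all edges $e$ whose roads are not bridges.*

**Proof.** By Lemma 6.1 and (7), $\mathcal R_r=\{0\}$ for all $r\ge2$. Apply Theorem 4.3. $\square$

In case (b), the sufficient condition of [2] is thus also necessary, apart from bridges and infeasible flows.

## 7 Checking the Condition

Condition (2) ranges over pairs of paths, of which there may be exponentially many. Theorem 5.3 instead involves, for each pair of types, at most $|\mathcal E|$ functions of $N$ variables and at most $|\mathcal E|^2$ linear equations. It also lets us search for suitable cost units, in the sense of [3].

**Corollary 7.1.** *Assume the hypotheses of Theorem 5.3. Let the demands be rational, and let the costs be rational polynomials given by full coefficient lists. One can decide in polynomial time whether a potential exists. One can also decide in polynomial time whether there are weights $w_i>0$ such that the costs $w_i\ell_e^i$ admit a potential, and find such weights.*

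**Proof.** See Appendix B. $\square$

Unless $\mathrm P=\mathrm{NP}$, acyclicity cannot be removed from this corollary.

**Proposition 7.2.** *On general directed graphs with all paths admissible, deciding whether a potential exists is coNP-hard, even for one commodity, two types with unit demands, and affine costs.*

**Proof.** Given distinct vertices $a,b,a',b'$ of a directed graph, it is NP-complete to decide whether there are vertex-disjoint paths from $a$ to $b$ and from $a'$ to $b'$ [14]. Add new edges $e=(b,a')$ and $(a,b')$, and take the commodity $(a,b')$. Choose affine costs with asymmetry $1$ on $e$ and $0$ elsewhere.

By Lemma 3.1, a potential exists exactly when $e$ is fixed. The direct path avoids $e$, so $e$ is fixed exactly when no $a$–$b'$ path uses it. This happens exactly when the two disjoint paths do not exist. $\square$

## 8 Conclusions

For $\mathcal C^1$ costs and positive demands, we have described all heterogeneous routing games with finitely many types that admit a potential. Beyond cancellation inside series classes, only polynomial asymmetries can cancel, and their degree is at most logarithmic in the number of classes. On acyclic networks with all paths admissible, only constants can cancel. Both bounds are sharp. When different types use different commodities, Lemma 3.1 remains valid, but Remark 5.1 shows that nonpolynomial solutions appear. We leave their classification open.

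## Appendix A: Proof of Lemma 3.1

On the relative interior of $\Phi$, consider the $\mathcal C^1$ form
$$\omega=\sum_{e,i}\ell_e^i(\phi_e)\,\mathrm d\phi_e^i .$$
Its value on a variation $x\in\mathcal T_i$ of type $i$ is $\sum_e\ell_e^i(\phi_e)x(e)$, which is the derivative of $U_i$ in that direction. Differentiating this value along a variation $y\in\mathcal T_j$ of type $j$ gives
$$\sum_e\frac{\partial\ell_e^i}{\partial\phi_e^j}(\phi_e)\,x(e)y(e).$$
The form is closed exactly when this expression is unchanged by exchanging $(i,x)$ and $(j,y)$. For $i=j$, this always holds. For $i\ne j$, it is (3), which extends from the relative interior to $\Phi$ by continuity.

Suppose that $V$ is a potential. Changing one type at a time in (1) shows that $V$ depends only on the edge flows. In coordinates given by bases of the spaces $\mathcal T_i$, identity (1) shows that the partial derivatives of $V$ are the coefficients of $\omega$. Hence $V$ is $\mathcal C^2$ on the relative interior and $\mathrm dV=\omega$. So $\omega$ is closed.

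Conversely, suppose that $\omega$ is closed. Formula (4) is its integral along the segment from $\bar\phi$ to $\phi$. The Poincaré lemma on a convex set gives $\mathrm dV=\omega$. Thus $V-U_i$ does not depend on $\phi^i$, first on the relative interior and then, by continuity, on $\Phi$. This is (1). $\square$

## Appendix B: Proof of Corollary 7.1

Let $\mathcal G_k$ be the union of all $s_k$–$t_k$ paths, which is found by two reachability searches. The proof of Lemma 6.1(a), applied to commodity $k$ alone, shows that its path differences span the circulations on $\mathcal G_k$. Fundamental cycles of the graphs $\mathcal G_k$ therefore span $\mathcal T$, and Gaussian elimination gives a basis. Comparing edge coordinates on this basis gives the fixed edges, the classes, and the signs $\sigma_e$.

Counting paths by dynamic programming gives $\bar\phi$. Affine substitution then gives the coefficients of every $A_S^{ij}$ in time polynomial in the input length. Since $\mathcal B_S$ has nonempty interior, the first condition of Theorem 5.3 holds exactly when all nonconstant coefficients vanish. The second condition is checked on pairs of basis vectors.

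For the costs $w_i\ell_e^i$, all these coefficients are linear in $w$. The two conditions thus form a homogeneous linear system of polynomial size. It has a positive solution if and only if it has a solution with $w_i\ge1$ for all $i$, and linear programming decides this and finds one. $\square$
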